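# Infinitely many layers in α-maxmin insurance design under small L² ambiguity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Distortion risk measure; α-maxmin preferences; Chattering

**Abstract.** Boonen and Jiang (2024) solve a worst-case insurance problem over an $L^2$ ball of loss distributions, and their solution has three pieces. We determine when such a description survives if the policyholder gives weight $\alpha\in[3/4,1)$ to the worst case and weight $1-\alpha$ to the best case. We assume that the benchmark loss has a continuous positive density on a bounded interval, that the distortion function is smooth, strictly increasing, concave and steep enough at zero, and that the ball is small. Let $e_*$ be the elasticity of the distortion function at the probability of exceeding the classical deductible. If $2\alpha e_*>1$, every optimal indemnity alternates infinitely often between layers of full cover and layers of no cover. If $2\alpha e_*<1$, every optimal indemnity is convex and has three pieces. Thus, when $e_*>1/2$, an arbitrarily small weight on the best case rules out every contract with finitely many convex or concave pieces.

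## 1. Introduction

A recurring conclusion of insurance theory is that optimal contracts are simple. The model case is the stop-loss contract of Arrow (1974). Under a distortion risk measure, the decision maker (DM) compares the price of each marginal unit of cover with her own valuation of it (Assa, 2015). For a concave distortion function and an expected-value premium, this again gives a deductible.

Much of this simplicity persists under the maxmin criterion of Gilboa and Schmeidler (1989). Birghila and Pflug (2019) study layer contracts under Wasserstein ambiguity, and Birghila et al. (2023) treat maxmin expected utility. Boonen and Jiang (2024) allow all incentive-compatible indemnities and use an $L^2$ or $L^1$ ball around a benchmark distribution function. They find a worst-case distribution with three pieces and, in the smooth $L^2$ case, a corresponding division of the indemnity into three ranges. Boonen and Jiang (2025) treat Wasserstein balls.

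Boonen and Jiang (2024) mention the α-maxmin criterion (Ghirardato et al., 2004) as an alternative to maxmin. It averages the worst and the best case. Li et al. (2016) use it in a dynamic mean–variance reinsurance model. The work closest to ours is Jiang et al. (2026). They solve the α-maxmin problem for Value-at-Risk over a Bregman–Wasserstein ball and obtain an optimal indemnity with at most two layers of cover. For convex distortion risk measures, they keep the worst-case criterion. It is natural to expect that the α-maxmin problem for these risk measures also has a solution with a few pieces, at least for $\alpha$ near one.

We show that this can fail completely, and we locate the threshold at which it does. Our results hold for $\alpha\ge3/4$ and small $L^2$ balls, under the regularity conditions in Assumption 1. They depend on a single elasticity $e_*$ of the distortion function. If $\alpha<1$ and $2\alpha e_*>1$, every optimal indemnity has infinitely many layers. If $2\alpha e_*<1$, the three-piece form survives. The first case includes the distortion function $t^{0.7}$ used by Boonen and Jiang (2024), for every $\alpha\in[3/4,1)$. To our knowledge, it was not known that a smooth model with one benchmark and one expected-value premium can force infinitely many layers.

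Infinitely many switches in a smooth optimization problem are called chattering in control theory (Fuller, 1960; Zelikin & Borisov, 1994). We use no result from that theory. We take the net-price and minimax arguments from Assa (2015) and Boonen and Jiang (2024). We describe the two extreme distributions by potentials of the kind used in ironing (Mussa & Rosen, 1978; Myerson, 1981). The new steps are a perturbation showing that the best-case distribution must avoid coinsurance, and an analysis of the sum of the two potentials, whose curvature does not involve the unknown indemnity.

Section 2 states the problem. Section 3 presents the optimality conditions and the main theorem. Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries and problem formulation

### 2.1. Distortion risk measure

The loss $X$ takes values in $[0,M]$, where $M<\infty$. Let $\mathcal S$ be the set of survival functions $T(x)=P(X>x)$ of probability measures $P$ on $[0,M]$. Integrals without limits are over $[0,M]$, and $\|\cdot\|$ is the $L^2$ norm on this interval.

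Let $g$ be a continuous, increasing and concave function on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Write $\rho_g^P$ for the associated distortion risk measure (Yaari, 1987). It is monotone and translation invariant. If $R(x)=\int_0^x r(z)\,dz$ with $0\le r\le1$, then

$$\rho_g^P(R(X))=\int r\,g(T)\,dx=\int R\,dP_g, \tag{2.1}$$

where $P_g$ is the probability measure with survival function $g\circ T$.

### 2.2. Problem formulation

The benchmark distribution $\mathbb Q$ has survival function $S$. The DM considers the distributions whose survival functions belong to

$$\mathcal S_\epsilon=\{T\in\mathcal S:\|T-S\|^2\le\epsilon\}.$$

An indemnity $I$ is admissible if $I(0)=0$ and both $I(x)$ and $R(x)=x-I(x)$ are increasing (Huberman et al., 1983). Its premium is $\pi(I)=\Theta\,\mathbb E^{\mathbb Q}[I(X)]$, where $\Theta=1+\theta$. We write $\bar\alpha=1-\alpha$.

**Problem 1.** Minimize, over all admissible $I$,

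$$\alpha\sup_{P}\rho_g^P\big(X-I(X)+\pi(I)\big)+\bar\alpha\inf_{P}\rho_g^P\big(X-I(X)+\pi(I)\big),$$

where $P$ ranges over the distributions with survival function in $\mathcal S_\epsilon$.

For $\alpha=1$ this is Problem 1 of Boonen and Jiang (2024). We identify $I$ with the marginal retention $r=1-I'$. By (2.1), the objective is

$$J(r)=\alpha\overline V(r)+\bar\alpha\underline V(r)+\Theta\int(1-r)S\,dx,$$

where $\overline V(r)$ and $\underline V(r)$ are the supremum and the infimum of $\int r\,g(T)\,dx$ over $T\in\mathcal S_\epsilon$. Since $\underline V$ is concave, $J$ need not be convex.

The following assumption is in force throughout.

**Assumption 1.**

- $\mathbb Q$ has a continuous, strictly positive density $f$ on $[0,M]$.
- $g$ is strictly increasing on $[0,1]$ and twice continuously differentiable on $(0,1)$.
- $\theta>0$ and $g'(0^+)>\frac43\Theta$. The value $g'(0^+)=\infty$ is allowed.

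There is then a unique $t_*\in(0,1)$ with $g(t_*)=\Theta t_*$. The point $x_*$ with $S(x_*)=t_*$ is the optimal deductible without ambiguity. Define

$$e_*=\frac{t_*g'(t_*)}{g(t_*)}=\frac{g'(t_*)}{\Theta}.$$

We have $0<e_*<1$, because $g$ is concave and is not linear on $[0,t_*]$.

**Definition 2.1.** A *cover layer* of $I$ is a nonempty open interval on which $I'=1$. A *retention layer* is one on which $I'=0$. We say that $I$ has *infinitely many layers* if, for every $n$, there are $n$ disjoint intervals that are alternately cover layers and retention layers, read from left to right.

Such an indemnity cannot be split into finitely many convex or concave pieces.

## 3. The optimal indemnity function and the extreme distributions

### 3.1. The net price of cover

**Lemma 3.1.** *Problem 1 has a solution. Let $r$ be any solution, and let $S^-\in\mathcal S_\epsilon$ attain $\underline V(r)$. Then some $S^+\in\mathcal S_\epsilon$ with $S^+\ge S$ attains $\overline V(r)$ and has the following property. With*

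$$N=\Theta S-\alpha g(S^+)-\bar\alpha g(S^-),$$

*we have $r=1$ a.e. on $\{N>0\}$ and $r=0$ a.e. on $\{N<0\}$.*

The function $N$ is the net price of marginal cover. From now on $(r,S^+,S^-)$ is any triple as in the lemma, and $P^\pm$ is the distribution with survival function $S^\pm$.

### 3.2. The worst-case and best-case distributions

Limits are taken as $\epsilon\to0$. They are uniform in $\alpha\in[3/4,1]$ and in the choice of the triple, as is the phrase "for small $\epsilon$".

**Lemma 3.2.** *For small $\epsilon$ and $\alpha\in[3/4,1]$, the following hold.*

*(i) $|S^\pm-S|\le\omega:=(3\epsilon\max f)^{1/3}$ on $[0,M)$.*

*(ii) There is $\delta=\delta(\epsilon)\to0$ such that $N>0$ on $[0,x_*-\delta]$ and $N<0$ on $[x_*+\delta,M)$.*

*(iii) $\|S^\pm-S\|^2=\epsilon$, and there are $\beta_\pm>0$ such that the functions*

$$\varphi^+(x)=\int_0^x\big[r\,g'(S^+)-\beta_+(S^+-S)\big]dz,\qquad \varphi^-(x)=\int_0^x\big[r\,g'(S^-)-\beta_-(S-S^-)\big]dz$$

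*satisfy $\operatorname{supp}P^+\subset\arg\max\varphi^+$ and $\operatorname{supp}P^-\subset\arg\min\varphi^-$.*

*(iv) $\beta_\pm\sqrt\epsilon\to\Gamma:=\big(\int_0^{x_*}g'(S)^2dx\big)^{1/2}$.*

Here $r\,g'(S^\pm)$ is read as zero where $r=0$, and $g'(1)$ is the left derivative. The next result has no counterpart in the maxmin model.

**Proposition 3.1.** *Let $\epsilon$ be small and $\alpha\in[3/4,1)$. If the optimal indemnity is differentiable at a point $x\in(0,M)\cap\operatorname{supp}P^-$, then $I'(x)\in\{0,1\}$.*

The reason is as follows. Where $0<I'<1$, the DM can cut a notch of depth $\zeta$ into her retention for an extra premium of order $\zeta^2$. The notch cannot raise the worst-case risk. The best-case distribution can move nearby probability into the notch at very little cost in $L^2$ distance, and the gain outweighs the premium.

### 3.3. The number of layers

**Theorem 3.1.** *Let Assumption 1 hold and let $\kappa\in(0,1)$. There are $\epsilon_0,c,C>0$, depending only on $f,g,\theta$ and $\kappa$, such that the following holds for every $\epsilon\in(0,\epsilon_0)$, every $\alpha\in[3/4,1]$ and every solution $I$ of Problem 1.*

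*(i) If $\alpha<1$ and $2\alpha e_*\ge1+\kappa$, then $I$ has infinitely many layers. Moreover, there is an interval of length at least $c\sqrt\epsilon$ in which every subinterval of length $C(1-\alpha)\sqrt\epsilon$ contains both a cover layer and a retention layer.*

*(ii) If $2\alpha e_*\le1-\kappa$, or if $\alpha=1$, then $I$ is convex and continuously differentiable. There are $0<d_1<d_2<M$ such that $I'=0$ on $[0,d_1]$, $I'$ is strictly increasing on $[d_1,d_2]$, and $I'=1$ on $[d_2,M]$. On $(d_1,d_2)$,*

$$I'=1-\beta_+\frac{S^+-S}{g'(S^+)},\qquad S^+=g^{-1}\Big(\frac{\Theta S-\bar\alpha g(t_0)}{\alpha}\Big) \tag{3.1}$$

*for a constant $t_0$.*

The second statement of (i) shows that, as $\alpha\uparrow1$, the layers fill a whole range of losses, with spacing at most of order $(1-\alpha)\sqrt\epsilon$. Since $\epsilon_0$ does not depend on $\alpha$, the next corollary is immediate.

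**Corollary 3.1.** *Let Assumption 1 hold and let $\epsilon$ be sufficiently small.*

*(i) If $e_*>1/2$, there is $\alpha_0<1$ such that every optimal indemnity has infinitely many layers for each $\alpha\in(\alpha_0,1)$, although it has three pieces for $\alpha=1$.*

*(ii) If $e_*<1/2$, every optimal indemnity has three pieces for each $\alpha\in[3/4,1]$.*

A heuristic calculation explains the threshold. Suppose that both extreme distributions have densities on a range of coinsurance, and let $m^\pm$ be their ratios to $f$. The two distributions deviate from the benchmark by nearly opposite amounts, so $m^++m^-\approx2$. The net price vanishes on this range, so $\alpha m^++\bar\alpha m^-\approx1/e_*$. Hence

$$m^-\approx\frac{2\alpha-1/e_*}{2\alpha-1}.$$

If $2\alpha e_*<1$, this is negative. The best case then leaves the range empty, and coinsurance survives. If $2\alpha e_*>1$, the best case would put probability there, which Proposition 3.1 forbids. The main work is to show that no finite number of notches resolves this conflict.

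**Remark 3.1.** We include $\alpha=1$ only as a point of comparison. Theorem 4.1 of Boonen and Jiang (2024) leaves the slope on the middle range free. That describes the best responses to the worst-case distribution. A solution of Problem 1 must also have this distribution as its own worst case, and this requirement selects the slope (3.1).

## 4. Some concrete examples

### 4.1. Power distortion functions

Let $g(t)=t^p$ with $0<p<1$. Then $e_*=p$ for every loading and every benchmark. Boonen and Jiang (2024) illustrate their results with a truncated exponential benchmark and $p\in\{0.3,0.5,0.7\}$. For small $\epsilon$, Theorem 3.1 separates these cases.

- If $p=0.3$, every optimal indemnity has three pieces for all $\alpha\in[3/4,1]$.
- If $p=0.5$, the same holds for each fixed $\alpha\in[3/4,1]$, with a bound on $\epsilon$ that may depend on $\alpha$.
- If $p=0.7$, then $2\alpha e_*\ge1.05$. Every optimal indemnity has infinitely many layers for all $\alpha\in[3/4,1)$.

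### 4.2. The effect of the safety loading

Let $g(t)=\frac12(t+\sqrt t)$. Then $\sqrt{t_*}=1/(1+2\theta)$ and $e_*=(3+2\theta)/(4+4\theta)$. Take $\alpha=3/4$ and fix $\theta\ne1/2$. For small $\epsilon$, every optimal indemnity has infinitely many layers if $\theta<1/2$, and three pieces if $\theta>1/2$.

## 5. Concluding remarks and future research

For small $L^2$ balls and $\alpha\in[3/4,1)$, under Assumption 1, the three-piece solution of the maxmin model extends to α-maxmin preferences when $2\alpha e_*<1$. When $2\alpha e_*>1$, no contract with finitely many convex or concave pieces is optimal.

The theorem concerns exact optimizers. Contracts with finitely many layers can approach the optimal value, and we have not bounded the rate at which they do so. We also give no numerical value for $\epsilon_0$. The boundary case $2\alpha e_*=1$, weights below $3/4$, large balls and the $L^1$ distance remain open.

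## Appendix A. Proofs

### Proof of Lemma 3.1

The set $\{0\le r\le1\}$ is weak\* compact, and $\mathcal S_\epsilon$ is compact in $L^2$ by Helly's theorem. The map $(r,T)\mapsto\int r\,g(T)\,dx$ is jointly continuous. Hence $\overline V(r)$ and $\underline V(r)$ are attained, and $J$ is continuous and has a minimizer.

Fix $r$ and $S^-$, and put

$$\mathcal H(\tilde r,T)=\Theta\int S\,dx-\int\tilde r\,\big[\Theta S-\alpha g(T)-\bar\alpha g(S^-)\big]dx.$$

We have $\max_{T\in\mathcal S_\epsilon}\mathcal H(\tilde r,T)\ge J(\tilde r)$, with equality at $\tilde r=r$. So $r$ minimizes this maximum.

By Fan (1953), the minimum and the supremum can be exchanged for a function that is convex and continuous in a variable from a compact convex set, and concave in a variable from a convex set. This applies to $\mathcal H$. The function $T\mapsto\min_{\tilde r}\mathcal H(\tilde r,T)$ is continuous, so it has a maximizer $S^+\in\mathcal S_\epsilon$. It is also increasing, so we may replace $S^+$ by $\max\{S^+,S\}$. Then $(r,S^+)$ is a saddle point of $\mathcal H$, which gives both assertions. □

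### Proof of Lemma 3.2

(i) Let $F=\max f$, and suppose that $T(x)-S(x)=b>0$. Then $S(x)\le1-b$, so $x\ge b/F$. Monotonicity gives $T(x-t)-S(x-t)\ge b-Ft$ for $0\le t\le b/F$. Hence $b^3/(3F)\le\|T-S\|^2$. A negative deviation is treated in the same way, to the right of $x$.

(ii) By (i), $N$ converges uniformly to $\Theta S-g(S)$, which is positive on $[0,x_*)$ and negative on $(x_*,M)$. On a fixed interval $[\bar x,M)$, Assumption 1 gives $N\le\Theta S-\frac34g(S)<0$. These two facts prove (ii).

(iii) By (i) and (ii), the functions $\chi_\pm=r\,g'(S^\pm)$ are bounded. They converge in $L^2$ to $\chi=g'(S)\mathbb 1_{[0,x_*]}$. Differentiating along segments shows that $S^+$ maximizes $\int\chi_+T\,dx$, and $S^-$ minimizes $\int\chi_-T\,dx$, over $\mathcal S_\epsilon$.

The function $S$ is strictly feasible. The Lagrange multiplier theorem for convex programs (Luenberger, 1969, Section 8.3) therefore gives $\beta_\pm\ge0$, with complementary slackness, such that

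$$\int(\chi_\pm-\beta_\pm q_\pm)(q-q_\pm)\,dx\le0\quad\text{whenever }S\pm q\in\mathcal S, \tag{A.1}$$

where $q_\pm=\pm(S^\pm-S)$.

On $[x_*/4,x_*/2]$ we have $\chi_\pm>0$ and $0<S^\pm<1$. If $\beta_+=0$, then (A.1) would force $S^+=1$ there. If $\beta_-=0$, it would force $S^-=0$. Hence $\beta_\pm>0$ and $\|q_\pm\|^2=\epsilon$.

If $T$ is the survival function of $P$, then $\int(\varphi^\pm)'T\,dx=\int\varphi^\pm dP$. Thus (A.1) says that $P^+$ maximizes $\int\varphi^+dP$, and $P^-$ minimizes $\int\varphi^-dP$, over all probability measures on $[0,M]$. This gives the statements about the supports.

(iv) Taking $q=0$ in (A.1) gives $\beta_\pm\sqrt\epsilon\le\|\chi_\pm\|$. Now fix $\psi\in C_c^1(0,M)$ with $\|\psi\|=1$. Since $\min f>0$, the choice $q=2\sqrt\epsilon\,\psi$ is admissible for small $\epsilon$. It gives

$$\beta_\pm\sqrt\epsilon\ge2\int\chi_\pm\psi\,dx-\|\chi_\pm\|.$$

Let $\epsilon\to0$, and then let $\psi\to\chi/\|\chi\|$ in $L^2$. Both bounds tend to $\|\chi\|=\Gamma$. □

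Part (i) has a consequence that we use twice: every subinterval of $[0,M)$ of length $3\omega/\min f$ has positive probability under both $P^+$ and $P^-$.

### Proof of Proposition 3.1

Suppose that $x\in\operatorname{supp}P^-$ and $0<R'(x)<1$. Then $|x-x_*|\le\delta$ by Lemma 3.2(ii). The constants below may depend on the solution and on $x$, but not on the small parameters $\zeta,t,m$.

*Step 1: the notch.* Define

$$R_\zeta(z)=\min\{R(z),\,R(x)-\zeta+(z-x)_+\}.$$

Since $R(x)>0$, this is an admissible retention for small $\zeta>0$. Let $r_\zeta=R_\zeta'$. We have $0\le R-R_\zeta\le\zeta$, with equality to $\zeta$ at $x$. Because $0<R'(x)<1$, the difference vanishes outside an interval of length $O(\zeta)$. So the premium rises by at most $C_1\zeta^2$. By monotonicity, $\overline V(r_\zeta)\le\overline V(r)$.

*Step 2: moving probability to $x$.* Let $D=[x-t,x+t]$ and $0<m\le P^-(D)$. Let $T_1$ be the survival function of $P^-+m\big(\delta_x-P^-(\cdot\mid D)\big)$, where $\delta_x$ is the point mass at $x$. The difference $T_1-S^-$ is bounded by $m$ and vanishes outside $D$. Hence $\|T_1-S\|^2=\epsilon+O(mt)$.

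To restore the constraint, fix two disjoint closed intervals $A_1<A_2$ in $[x_*/4,x_*/2]$ with positive $P^-$-probability. Put

$$\psi(z)=P^-(X>z\mid A_1)-P^-(X>z\mid A_2).$$

Then $\psi\le0$, and $\psi=-1$ between the two intervals. Since $\varphi^-$ is constant on $\operatorname{supp}P^-$,

$$\beta_-\int(S-S^-)\psi\,dz=\int r\,g'(S^-)\psi\,dz<0.$$

For small $t$, the supports of $\psi$ and $T_1-S^-$ are disjoint. We can therefore choose $\xi=O(mt)$ such that $T=T_1+\xi\psi$ lies in $\mathcal S$ and satisfies $\|T-S\|^2=\epsilon$.

The distribution of $T$ is still supported in $\operatorname{supp}P^-$, so $\int(\varphi^-)'(T-S^-)\,dz=0$. Since $\|T-S\|=\|S^--S\|$, this becomes

$$\int r\,g'(S^-)(T-S^-)\,dz=\frac{\beta_-}{2}\|T-S^-\|^2\le C_2m^2t.$$

By concavity of $g$, we get $\int r\,g(T)\,dz\le\underline V(r)+C_2m^2t$.

*Step 3: comparison.* The distribution of $T$ has an atom of size at least $m$ at $x$. Its distortion has an atom there of size at least $c_0m$, where $c_0>0$ is a lower bound for $g'$ near $t_*$. By (2.1),

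$$J(r_\zeta)-J(r)\le C_1\zeta^2-\bar\alpha c_0m\zeta+C_2m^2t.$$

With $\zeta=\bar\alpha c_0m/(2C_1)$, the right side equals $m^2\big(C_2t-\bar\alpha^2c_0^2/(4C_1)\big)$. Choose $t$ so small that this is negative, and then choose $m$ small. This contradicts the optimality of $r$. □

### The optimality conditions near the classical deductible

Put

$$\gamma=g'(t_*),\qquad \lambda=\Theta/\gamma=1/e_*>1,\qquad h=\frac{\gamma}{\beta_+f(x_*)}.$$

By Lemma 3.2(iv), $h/\sqrt\epsilon$ tends to a positive constant. We work on the *window* $|x-x_*|\le\delta+\epsilon^{1/4}$, in the variable $y=(x-x_*)/h$. From now on, derivatives and lengths refer to $y$. Define

$$H^+=\frac{\beta_+(S^+-S)}{g'(S^+)},\qquad H^-=\frac{\beta_-(S-S^-)}{g'(S^-)},\qquad E=\frac{N}{\gamma f(x_*)h},$$

$$u=\frac{\max\varphi^+-\varphi^+}{h\,g'(S^+)},\qquad v=\frac{\varphi^--\min\varphi^-}{h\,g'(S^-)}.$$

Let $\mu$ and $\nu$ be the measures $-dg(S^+)$ and $-dg(S^-)$, divided by $\gamma f(x_*)h$. Their supports correspond to those of $P^+$ and $P^-$.

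**Lemma A.1.** *On the window, $u$ and $v$ are nonnegative and Lipschitz, $u=0$ on $\operatorname{supp}\mu$, and $v=0$ on $\operatorname{supp}\nu$. Almost everywhere,*

$$u'=H^+-r,\qquad v'=r-H^-,\qquad r=1\text{ if }E>0,\qquad r=0\text{ if }E<0. \tag{A.2}$$

*There are Borel functions $p_1,\dots,p_5$, converging uniformly to $1$ as $\epsilon\to0$, such that*

$$dH^+=p_1dy-p_2d\mu,\qquad dH^-=p_3d\nu-p_4dy,\qquad dE=\alpha\,d\mu+\bar\alpha\,d\nu-\lambda p_5dy. \tag{A.3}$$

**Proof.** The numerator of $u$ is Lipschitz and vanishes on $\operatorname{supp}\mu$. The denominator is bounded away from zero and is constant on each interval that avoids this support. So $u$ is Lipschitz, and $u'=H^+-r$ off the support. Almost everywhere on the support, $u'$ and $(\varphi^+)'$ both vanish, so the identity holds there too. The proof for $v$ is the same. The rest of (A.2) is Lemma 3.1.

Let $\Phi(z,s)=(g^{-1}(z)-s)/g'(g^{-1}(z))$. Then $H^\pm=\pm\beta_\pm\Phi(g(S^\pm),S)$. The function $\Phi$ is $C^1$ near $(g(t_*),t_*)$, where its gradient is $(\gamma^{-2},-\gamma^{-1})$. Apply the mean value theorem to increments over subintervals of the window. Since $\beta_-/\beta_+\to1$ and $f/f(x_*)\to1$ uniformly on the window, this gives the first two relations in (A.3). The third follows from the definition of $N$. □

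The central object is $W=u+v\ge0$. The unknown $r$ cancels from its derivative:

$$W'=H^+-H^-,\qquad dW'=(p_1+p_4)\,dy-p_2d\mu-p_3d\nu. \tag{A.4}$$

Each margin $\delta<|x-x_*|<\delta+\epsilon^{1/4}$ is much longer than $\omega$ and $h$. We can thus choose $y_L,y_R\in\operatorname{supp}\mu$ in the inner halves of the left and right margins, with points of $\operatorname{supp}\nu$ in the outer halves. Put $Y=[y_L,y_R]$. Then $r=1$ to the left of $Y$ and $r=0$ to its right. Also $E(y_L)>0>E(y_R)$, and $Y$ has distance at least $1$ from the ends of the window. Let

$$Z=\{y\in Y:0<H^+(y)<1\}.$$

**Lemma A.2.** *(i) $0\le H^\pm\le1$ on $Y$.*

*(ii) $H^+$ is continuous on $Y$. At each point of $Y\cap\operatorname{supp}\mu$, neither $\mu$ nor $\nu$ has an atom, so $H^-$, $E$ and $W'$ are continuous there. At such a point, $H^+<1$ implies $E\le0$, and $H^+>0$ implies $E\ge0$.*

*(iii) If $\alpha<1$, then $Z\cap\operatorname{supp}\mu\cap\operatorname{supp}\nu$ is empty.*

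**Proof.** (i) At $y\in\operatorname{supp}\mu$, the function $u$ has a minimum. By (A.2), $H^+(y+)\ge0$ and $H^+(y-)\le1$. Since $H^+$ can only jump down, both limits lie in $[0,1]$. Between support points $H^+$ is increasing, so the bounds hold throughout $Y$.

Similarly, at $y\in\operatorname{supp}\nu$ we get $H^-(y+)\le1$ and $H^-(y-)\ge0$. The function $H^-$ can only jump up, and it decreases between support points.

(ii) Let $y\in Y\cap\operatorname{supp}\mu$. If $E(y+)>0$, then $r=1$ just to the right of $y$, and $u\ge0$ forces $H^+(y+)=1$. Hence $H^+(y\pm)=1$. In the same way, $E(y-)<0$ forces $H^+(y\pm)=0$.

An atom of $\mu$ at $y$ would make $E$ jump up, so one of these two cases would occur. It would also make $H^+$ jump, which both cases exclude. So $\mu$ has no atom in $Y$.

If also $y\in\operatorname{supp}\nu$, then $W(y)=0$, so $W'(y-)\le0\le W'(y+)$. By (A.4), $W'$ can only jump down. Hence $\nu$ has no atom at $y$, and $W'(y)=0$. This proves (ii).

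(iii) At a point $y\in Y$ of both supports, we have just shown that $W(y)=W'(y)=0$ and that $H^-$ is continuous. Since $0\le v\le W$, the derivative $v'(y)$ exists and is zero. Now $r=v'+H^-$ a.e., so $R$ is differentiable at the corresponding loss, with slope $H^-(y)=H^+(y)$. By Proposition 3.1, this slope is $0$ or $1$. □

In particular, $H^+(y_L)=1$, $H^+(y_R)=0$, the set $Z$ is open, and $E=0$ on $Z\cap\operatorname{supp}\mu$.

Call a component of $Y\setminus\operatorname{supp}\mu$ a *gap*, and an open interval contained in $Z\cap\operatorname{supp}\mu$ a *tier*. For $\alpha\in[3/4,1)$ with $|2\alpha e_*-1|\ge\kappa$, define

$$k=\frac\lambda\alpha-1,\qquad \sigma=1-k=\frac{2\alpha e_*-1}{\alpha e_*},\qquad K=\frac{\lambda}{\bar\alpha}-2.$$

Then $k\ge\lambda-1>0$ and $|\sigma|\ge\kappa$. Since $\alpha\ge3\bar\alpha$ and $\lambda/\bar\alpha>4$,

$$K\ge3k+1,\qquad K>\frac{\lambda}{2\bar\alpha}>2. \tag{A.5}$$

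Below, $A\lesssim B$ means $A\le(1+o(1))B$, the relation $A\gtrsim B$ means $A\ge(1-o(1))B$, and $A\approx B$ means $A=(1+o(1))B$. The terms $o(1)$ are uniform over these values of $\alpha$, all solutions, and all gaps and tiers.

**Lemma A.3.** *Let $\alpha\in[3/4,1)$ and $|2\alpha e_*-1|\ge\kappa$. For small $\epsilon$, the following hold.*

*(i) On every tier, $H^+$ and $W'$ are Lipschitz, with $(H^+)'\approx-k$ and $W''\approx\sigma$ a.e.*

*(ii) Let $(a,b)$ be a gap, let $w=b-a$, and let $B=\min\{1-H^+(a),H^+(b)\}$. Then $(a,b)\subset Z$, $\nu((a,b))>0$, and*

$$w\lesssim B,\qquad W'(a)-W'(b)\gtrsim Kw. \tag{A.6}$$

*Furthermore,*

$$W(a)\le wB\ \text{ if }W'(a)\ge0,\qquad W(b)\le wB\ \text{ if }W'(b)\le0. \tag{A.7}$$

*(iii) A compact subinterval of $Z$ meets only finitely many gaps. If $(d,d')$ is a component of $Z$ with $H^+(d)=1$, then*

$$1-H^+(y)\lesssim k(y-d)\quad\text{for }y\in[d,d']. \tag{A.8}$$

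*(iv) Every gap contains an interval on which $r=0$ a.e. and an interval on which $r=1$ a.e.*

**Proof.** (i) On a tier, $E=0$ and $\nu=0$ by Lemma A.2. So $\alpha\,d\mu=\lambda p_5dy$. Substitute this into (A.3) and (A.4), and use that $k$ and $|\sigma|$ are bounded away from zero.

(ii) On the gap, $(H^+)'=p_1$. Together with $0\le H^+\le1$, this gives $(a,b)\subset Z$, $H^+(a)<1$, $H^+(b)>0$ and $w\lesssim B$. Lemma A.2(ii) then gives $E(a)\le0\le E(b)$. By (A.3),

$$\bar\alpha\,\nu((a,b))\gtrsim\lambda w.$$

The second bound in (A.6) follows from (A.4) and (A.5).

For $y$ in the gap,

$$u(y)=\int_a^y(H^+-r)=\int_y^b(r-H^+)\le wB.$$

Let $y_0$ be the first point of $\operatorname{supp}\nu$ in $[a,b]$. By (A.4), $W$ is convex on $[a,y_0]$. If $W'(a)\ge0$, it follows that $W(a)\le W(y_0)=u(y_0)\le wB$. The last point of $\operatorname{supp}\nu$ in $[a,b]$ gives the other half of (A.7).

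(iii) If gaps accumulated at a point of $Z$, that point would lie in $\operatorname{supp}\mu$. Every gap meets $\operatorname{supp}\nu$, so the point would also lie in $\operatorname{supp}\nu$. This contradicts Lemma A.2(iii).

Thus each component of $Z$ consists of gaps, tiers and their endpoints, and these pieces can accumulate only at the ends of the component. The continuous function $H^+$ increases on gaps and has slope $\approx-k$ on tiers. This gives (A.8).

(iv) We first show that $E\ne0$ a.e. on the gap. At almost every point $y$ of the gap with $E(y)=0$, the functions $E$, $H^-$, $v$ and $R$ are differentiable, (A.2) holds, and $E'(y)=0$. By (A.3), the density of $\nu$ at almost every such point is $\approx\lambda/\bar\alpha>4$. So $y\in\operatorname{supp}\nu$ and $(H^-)'(y)>0$.

The last inequality and Lemma A.2(i) give $0<H^-(y)<1$. Also $v$ has a minimum at $y$, so the slope of $R$ is $r(y)=H^-(y)$. This contradicts Proposition 3.1. Hence $\{E=0\}$ is a null subset of the gap.

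Now $\int_a^b(H^+-r)=0$, while $0<H^+<1$ on the gap. So $E$ takes both signs there. Since $E$ is right-continuous, it has each sign on an interval. □

The substitution $y\mapsto-y$, $r\mapsto1-r$, $H^\pm\mapsto1-H^\pm$, $E\mapsto-E$, with $u,v,\mu,\nu$ reflected, preserves (A.2)–(A.4) and the conclusions of Lemmas A.2 and A.3. We refer to it as *reflection*.

### Proof of Theorem 3.1(i)

Here $\kappa\le\sigma<1$ and $0<k<1$. By (A.5),

$$K\ge4k+\sigma\ge(4+\sigma)k. \tag{A.9}$$

Let $d$ be the last point of $Y$ with $H^+=1$, and let $d'$ be the first point after $d$ with $H^+=0$. Then $(d,d')$ is a component of $Z$, and both of its endpoints lie in $\operatorname{supp}\mu$. No gap starts at $d$ or ends at $d'$. By (A.4) and Lemma A.2(i),

$$W'(d)\ge0\ge W'(d'). \tag{A.10}$$

We show that $(d,d')$ contains infinitely many gaps. Suppose instead that its gaps are $(a_1,b_1)<\dots<(a_n,b_n)$. The remaining open intervals are tiers, and they are nonempty because $\mu$ has no atoms. Since $W''>0$ on tiers, (A.10) shows that $n\ge1$.

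*Step 1: the first gap.* Put $\ell=a_1-d>0$ and $w=b_1-a_1$. On $(d,a_1)$ we have $W''\approx\sigma$, while $W(d)\ge0$ and $W'(d)\ge0$. Therefore

$$W'(a_1)\gtrsim\sigma\ell,\qquad W(a_1)\gtrsim\tfrac12\ell\,W'(a_1).$$

By (A.7) and (A.8), $W(a_1)\lesssim kw\ell$. Consequently,

$$W'(a_1)\lesssim2kw,\qquad \sigma\ell\lesssim2kw. \tag{A.11}$$

Combining (A.6), (A.9) and (A.11) gives

$$-W'(b_1)\gtrsim(2+\sigma)kw. \tag{A.12}$$

In particular $W'(b_1)<0$. So (A.7), (A.8) and (A.11) give

$$W(b_1)\lesssim kw\ell\lesssim\frac{2k^2w^2}{\sigma}.$$

Let $\sigma_1\approx\sigma$ be an upper bound for $W''$ on all tiers, and define

$$\Lambda=(W')^2-2\sigma_1W.$$

Since $(2+\sigma)^2\ge4+4\kappa$, the last two estimates show that $\Lambda(b_1)>0$ for small $\epsilon$.

*Step 2: the inequalities $W'<0$ and $\Lambda>0$ persist.* On a tier, $\Lambda'=2W'(W''-\sigma_1)\ge0$ as long as $W'<0$. Also, $W'$ cannot reach zero while $\Lambda>0$, because $W\ge0$. So both inequalities pass from the left end of a tier to the whole closed tier.

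Now suppose that they hold at the left end of a gap $(a,b)$ of length $\tilde w$. By (A.6), $W'(b)<0$ and

$$W'(b)^2-W'(a)^2\gtrsim K^2\tilde w^2.$$

By (A.4), $dW'\le(2+o(1))\,dy$, so $W(b)-W(a)\lesssim\tilde w^2$. Since $K^2>4$ and $\sigma<1$, we get $\Lambda(b)\ge\Lambda(a)$. Thus $W'<0$ on every tier of $(d,d')$ to the right of $b_1$.

*Step 3: contradiction.* By reflection, $W'>0$ on every tier of $(d,d')$ to the left of $a_n$. If $n\ge2$, the tier $(b_1,a_2)$ gives a contradiction. If $n=1$, the reflection of (A.11) reads $-W'(b_1)\lesssim2kw$, which contradicts (A.12).

So there are infinitely many gaps. By Lemma A.3(iv), each contains a cover layer and a retention layer. Choosing the two types alternately from distinct gaps shows that $I$ has infinitely many layers.

*Step 4: the spacing.* Let $y\in Y\cap\operatorname{supp}\mu$. Since $dW'\le3\,dy$,

$$0\le W(y+t)\le W(y)+W'(y)t+\tfrac32t^2\quad\text{for }|t|\le1.$$

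As $|W'(y)|\le1$, we may take $t=-W'(y)/3$. This gives the standard bound $W'(y)^2\le6W(y)$.

For a gap $(a,b)$ of length $w$, this bound and (A.7) give $W'(a)\le\sqrt{6w}$ and $-W'(b)\le\sqrt{6w}$. Then (A.6) yields

$$w\lesssim\frac{24}{K^2},\qquad W'(a)\lesssim\frac{12}{K},\qquad -W'(b)\lesssim\frac{12}{K}.$$

A maximal tier in $(d,d')$ starts at $d$ or at the right end of a gap. It ends at $d'$ or at the left end of a gap. By these bounds and (A.10), $W'$ rises by $\lesssim24/K$ along it. Its length is therefore $\lesssim24/(\sigma K)$.

By (A.5), all gaps and tiers in $(d,d')$ have length at most $C_3\bar\alpha$, where $C_3$ depends only on $\kappa$. Every subinterval of $(d,d')$ of length $4C_3\bar\alpha$ thus contains a whole gap. Finally, (A.8) gives $d'-d\gtrsim1/k>1$. Multiplying lengths by $h$, which is of order $\sqrt\epsilon$, completes the proof. □

### Proof of Theorem 3.1(ii)

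*Step 1: there are no gaps.* First let $\alpha=1$. As in the proof of Lemma A.3(ii), a gap $(a,b)$ would have $E(a)\le0\le E(b)$. But (A.3) makes $E$ strictly decreasing on it, which is impossible.

Now let $\alpha<1$, so that $\sigma\le-\kappa$. Suppose that $(a,b)$ is a gap of length $w$. By (A.6) and reflection, we may assume that

$$W'(a)\gtrsim Kw/2. \tag{A.13}$$

Then $H^+(a)>H^-(a)\ge0$, so $a\in Z$. Let $d<a$ be the left end of the component of $Z$ containing $a$.

Up to countably many points of $\operatorname{supp}\mu$, which carry no mass of $dW'$, the interval $(d,a]$ is a disjoint union of gaps and tiers. The measure $dW'$ gives negative mass to each of them. Hence $W'(d)\ge W'(a)>0$. It follows that $H^+(d)>0$, and so $H^+(d)=1$.

We claim that each of these pieces contributes a nonpositive amount to $\int_{(d,a]}(y-d)\,dW'$. For a tier, this follows from $W''<0$. For a gap $(\tilde a,\tilde b)$ of length $\tilde w$, write $y-d=(\tilde a-d)+(y-\tilde a)$. By (A.4) and (A.6),

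$$\int_{(\tilde a,\tilde b)}(y-d)\,dW'\le-(1-o(1))K\tilde w(\tilde a-d)+(1+o(1))\tilde w^2.$$

By (A.6) and (A.8), $\tilde w\lesssim k(\tilde a-d)$. Since $K\ge3k$, the right side is negative. This proves the claim.

Integration by parts now gives

$$(a-d)W'(a)\le W(a)-W(d)\le W(a).$$

By (A.7) and (A.8), $W(a)\lesssim kw(a-d)$. Thus $W'(a)\lesssim kw$. This contradicts (A.13), because $K\ge3k$.

*Step 2: the indemnity.* With no gaps, $u=0$ on $Y$, so $r=H^+$ a.e. on $Y$. This function is continuous, and it equals $1$ at $y_L$ and $0$ at $y_R$.

Every component of $Z$ is a tier, on which $H^+$ is strictly decreasing. For $\alpha<1$ this is Lemma A.3(i). For $\alpha=1$, it follows from $E=0$ and (A.3), which give $(H^+)'\approx-(\lambda-1)$. So $H^+$ can never rise from $0$ to $1$, and $Z$ has exactly one component. Let $(d_1,d_2)$ be the corresponding interval of losses. Then $I'=1-r$ has the stated shape.

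On $(d_1,d_2)$ we have $N=0$. If $\alpha<1$, Lemma A.2(iii) shows that $S^-$ equals a constant $t_0$ there. If $\alpha=1$, the value of $t_0$ plays no role. Solving $N=0$ for $S^+$ and using $I'=1-H^+$ gives (3.1). □
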